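\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sd}{S_{\rm dual}}
\newcommand{\Av}{\mathcal{E}}
\newcommand{\NC}{\mathcal{N}_C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Averaging and Dual Solvability for Generic Shifts of\\
Nonmonotone Variational Inequalities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

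\medskip
\noindent{\bf Abstract:}
We study variational inequalities on a compact convex set $C\subset\RR^n$ whose operator $T$ is shifted by a vector $b$ and is not assumed monotone. For continuous $T$ and all $b$ outside countably many Lipschitz hypersurfaces, we prove that three properties are equivalent: the dual (Minty) problem is solvable; every solution solves the dual problem; and every limit of means of accuracy certificates with vanishing residual is a solution. We then prove a quantitative version for arbitrary point-to-set operators with nonempty values. If $b$ is Gaussian with covariance $\sigma^2I$, then with probability at least $1-p$ the mean of every certificate with residual $\varepsilon$ lies within $\sqrt{t(\varepsilon+G)}$ of every point with dual gap $G$. Here $t=O(w(C)/(\sigma p))$ and $w(C)$ is the Gaussian width. For these shifts, when the shifted dual problem is solvable, a restarted conditional extragradient algorithm halves its error bound every $O(1+Lt)$ iterations if $T$ is $L$-Lipschitz. If $T$ is merely bounded, a method without linesearch converges at the rate $O(1/\sqrt N)$. When the dual problem is not solvable, both estimates hold up to an additive term $O(\sqrt{tm})$, where $m$ is the least dual gap.

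\medskip\noindent\hrulefill

\section{Introduction}

This paper asks how much of the monotone theory of variational inequalities survives when only the dual problem is known to be solvable. Throughout, $C\subset\RR^n$ is a compact convex set of diameter $D>0$, and $T:C\rightrightarrows\RR^n$ has nonempty values. For a \emph{shift} $b\in\RR^n$ we write $T_b:=T+b$ and consider the problem
\begin{equation}\label{prob}
\text{find } x_*\in C \text{ and } \tau\in T(x_*) \text{ such that } \ip{\tau+b}{y-x_*}\ge0\quad\forall\,y\in C,
\end{equation}
together with its \emph{dual}, or Minty, problem
\begin{equation}\label{dual}
\text{find } x_*\in C \text{ such that } \ip{\tau+b}{y-x_*}\ge0\quad\forall\,y\in C,\ \tau\in T(y).
\end{equation}
Their solution sets are $S_*(b)$ and $\Sd(b)$. The \emph{dual gap} and its least value are
\[
G_b(x):=\sup\{\ip{\tau+b}{x-y}:y\in C,\ \tau\in T(y)\},\qquad m(b):=\min_{x\in C}G_b(x).
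\]
The function $G_b:C\to[0,+\infty]$ is convex and lower semicontinuous, and $\Sd(b)$ is its zero set. We will refer to two conditions, neither of which is a standing assumption:
\begin{enumerate}[leftmargin=0.5in,label=({\bf A\arabic*})]
\item\label{a1} $T$ is single-valued and continuous.
\item\label{a2} $\varnothing\ne S_*(b)\subseteq\Sd(b)$.
\end{enumerate}
Under \ref{a1} and \ref{a2}, Bello-Cruz, D\'iaz Mill\'an and Phan \cite{BDP} proved the convergence of \emph{conditional} extragradient algorithms, which add normal vectors of $C$ to the operator. Their work suggests three questions. How does \ref{a2} compare with mere solvability of \eqref{dual}? How fast can such algorithms converge? What can be done for point-to-set operators, to which their linesearches do not apply? We answer these questions for typical shifts $b$, using averages of iterates.

\subsection{Averaging}

The following definition extends the accuracy certificates of Nemirovski, Onn and Rothblum \cite{NOR}, which are the case $g=0$. The additional vector $g$ is in the spirit of \cite{MS}.

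\begin{definition}[certificate]
Let $g\in\RR^n$ and $\varepsilon\ge0$. A \emph{$(g,\varepsilon)$-certificate} for $b$ is a finite family of points $y_i\in C$, values $\tau_i\in T(y_i)$ and weights $\lambda_i\ge0$ of sum one such that
\begin{equation}\label{cert}
\sum_i\lambda_i\ip{\tau_i+b-g}{y_i-y}\le\varepsilon\qquad\forall\,y\in C.
\end{equation}
Its \emph{mean} is $\sum_i\lambda_iy_i$. We denote by $\Av(b)$ the set of limits of means of $(0,\varepsilon_k)$-certificates for $b$ with $\varepsilon_k\to0$.
\end{definition}

Certificates arise in three ways.

\noindent({\bf a}) Normal vectors: if $g\in T_b(y)+\NC(y)$, where $\NC$ is the normal cone, then the single point $y$ forms a $(g,0)$-certificate. In particular, $S_*(b)\subseteq\Av(b)$.

\noindent({\bf b}) Algorithms: $N$ points with regret at most $N\varepsilon$, taken with equal weights, form a $(0,\varepsilon)$-certificate. Subgradient, extragradient and cutting plane methods produce certificates whether or not $T$ is monotone.

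\noindent({\bf c}) Expected solutions: under \ref{a1}, $\Av(b)$ is the set of means of the probability measures that solve the expected variational inequality of \cite{EVI}.

For continuous monotone $T$ one has $\Av(b)=S_*(b)$, and this underlies the classical ergodic estimates \cite{Nem,MS,NOR}. Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} call this property \emph{equilibrium collapse}, and show by an example that it does not follow from solvability of \eqref{dual}. They also show that approximating a dual solution can require exponentially many evaluations in $n$, even when one is known to exist.

Accordingly, the methods designed for dual solvable problems do not rely on averaging. Asymptotic convergence is proved in \cite{Kon,YH,BM} under various continuity assumptions. For Lipschitz operators, an $\varepsilon$-approximate solution of \eqref{prob} can be found in $O(\varepsilon^{-2})$ extragradient steps \cite{DL}, or in polynomial time by an ellipsoid method \cite{AFSZ}. The latter result extends to point-to-set operators when resolvents can be evaluated \cite{SFJ}. These complexity bounds control a residual. To control the distance to a solution one usually needs an error bound, as in \cite{Tse}.

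That typical shifts regularize \emph{monotone} problems is classical \cite{Mig,Zaj}; see also \cite{DrL}. The closest quantitative results we know concern monotone affine problems on polyhedra: perturbed matrix games \cite{AS} and random linear programs \cite{Xio}.

\subsection{Main Results}

A Lipschitz hypersurface is the graph of a Lipschitz function over a hyperplane (a point if $n=1$). We call a set \emph{thin} if countably many Lipschitz hypersurfaces cover it. Thin sets have Lebesgue measure zero.

\begin{theorem}\label{t:gen}
Assume \ref{a1}. For every $b$ outside a thin set, the following are equivalent:
\begin{enumerate}
\item $\Sd(b)\ne\varnothing$.
\item Condition \ref{a2} holds.
\item $\Av(b)\subseteq S_*(b)$.
\item $\Av(b)$ is a single point.
\end{enumerate}
If they hold, then $S_*(b)=\Sd(b)=\Av(b)$. If they fail, then $\Av(b)$ contains a translate of $sC$ for some $s>0$.
\end{theorem}

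So, generically, the hypothesis of \cite{BDP} is exactly the condition under which certificates identify solutions. The second theorem measures how well they do so. It assumes neither continuity nor solvability of \eqref{dual}.

\begin{definition}[regular shift]
Let $t>0$. A shift $b$ is \emph{$t$-regular} if
\begin{equation}\label{reg}
\|z-x\|\le\max\Big\{t\|g\|,\ \sqrt{t\,(\varepsilon+G_b(x))}\Big\}
\end{equation}
whenever $x\in C$ and $z$ is the mean of a $(g,\varepsilon)$-certificate for $b$.
\end{definition}

The \emph{Gaussian width} of $C$ is $w(C):=\EE\max_{x\in C}\ip Zx$, where $Z$ is a standard Gaussian vector. It is at most $D\sqrt n$, and at most $\sqrt{2\log n}$ for the unit simplex.

\begin{theorem}\label{t:main}
There is an absolute constant $c_0$ with the following property. Let $T:C\rightrightarrows\RR^n$ be any operator with nonempty values, let $t,\sigma>0$, and let $b$ be Gaussian with arbitrary mean and covariance $\sigma^2I$. Then $b$ is $t$-regular outside an event of probability at most $c_0\,w(C)/(\sigma t)$.
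\end{theorem}

For a $t$-regular shift, ({\bf a}) gives
\begin{equation}\label{growth}
\|x-x_*\|^2\le t\,G_b(x)\qquad\forall\,x\in C,\ x_*\in S_*(b).
\end{equation}
If $x_*\in\Sd(b)$, then $\|y-x_*\|\le t\operatorname{dist}(0,T_b(y)+\NC(y))$ for all $y\in C$, and $\|z-x_*\|^2\le t\varepsilon$ for the mean $z$ of every $(0,\varepsilon)$-certificate. These last two estimates are the ones that strong monotonicity with modulus $1/t$ would provide.

For $t$-regular shifts with a solvable dual problem, we deduce three ways to locate the dual solution to within distance $\varepsilon$:
\begin{itemize}
\item For $L$-Lipschitz $T$, a restarted conditional extragradient algorithm needs $O((1+Lt)\log(2+D/\varepsilon))$ iterations (Theorem~\ref{t:E}).
\item For point-to-set $T_b$ bounded by $M$, a conditional subgradient algorithm needs $O(1+D/\varepsilon+(tM/\varepsilon)^2)$ evaluations and no linesearch (Theorem~\ref{t:S}).
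\item For bounded $T$ and $C$ with nonempty interior, the ellipsoid method has a cost polynomial in $n$ and in the logarithms of $t$, $1/\varepsilon$ and the size of the data (Corollary~\ref{c:ell}).
\end{itemize}
If the dual problem is not solvable, the same estimates hold for the minimizers of $G_b$, up to an additive term $O(\sqrt{t\,m(b)})$.

These results concern the shifted problem and make no claim about a prescribed shift. A shift can destroy dual solvability, and the additive term is informative only when $m(b)$ is small compared with $D^2/t$. Our proof gives $c_0=5\cdot10^7$, a value we have not tried to optimize.

The main difficulty is that $b\mapsto S_*(b)$ has no monotonicity. Moreover, the shifts with $\Sd(b)\ne\varnothing$ may form a nowhere dense set of positive measure, so one cannot argue on a neighborhood of $b$. Our key observation is that the \emph{midpoint} between a dual solution and the mean of a certificate depends monotonically on $-b$, up to an explicit error.

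Section~\ref{s:pre} collects preliminaries and proves this midpoint inequality. Theorems~\ref{t:gen} and~\ref{t:main} are proved in Sections~\ref{s:gen} and~\ref{s:main}. Section~\ref{s:alg} analyzes the algorithms, Section~\ref{s:ex} gives examples on sharpness, and Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

We write $P_C$ for the projection onto $C$ and $\NC(x):=\{u:\ip u{y-x}\le0\ \forall y\in C\}$. Recall that $y-P_C(y)\in\NC(P_C(y))$. A map $R$ is \emph{firmly nonexpansive} if
\[
\|R(y)-R(y')\|^2\le\ip{R(y)-R(y')}{y-y'}
\]
for all $y,y'$ in its domain. In that case $R$ and $\operatorname{Id}-R$ are nonexpansive. The standard Gaussian measure on $\RR^n$ is $\mu$, and its density is $\varphi$.

\begin{fact}{\rm(See \cite{Zaj})}\label{f:zaj}
If $\mathcal M:\RR^n\rightrightarrows\RR^n$ is monotone, then the set where $\mathcal M$ has more than one value is thin.
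\end{fact}

\begin{fact}{\rm(See \cite{Bau})}\label{f:ext}
A firmly nonexpansive map from a nonempty subset of a Hilbert space $H$ into $H$ has a firmly nonexpansive extension to $H$ with values in the closed convex hull of the original range.
\end{fact}

The next fact is the Hopf--Dunford--Schwartz maximal inequality, applied to the Ornstein--Uhlenbeck semigroup $U_uf(y):=\EE f(e^{-u}y+\sqrt{1-e^{-2u}}\,Z)$.

\begin{fact}{\rm(See \cite[Section VIII.7]{DS})}\label{f:max}
Let $f\ge0$ be a bounded Borel function and let $f^*(y):=\sup_{v>0}\frac1v\int_0^vU_uf(y)\,du$. Then $\mu\{f^*>a\}\le\frac2a\int f\,d\mu$ for all $a>0$.
\end{fact}

\begin{lemma}\label{l:basic}
Let $x,x'\in C$ and $b,b'\in\RR^n$. The following hold:
\begin{enumerate}
\item $\ip{x-x'}{b'-b}\ge-2G_b(x)-2G_{b'}(x')$.
\item If $z$ is the mean of a $(g,\varepsilon)$-certificate for $b$, then $\ip{z-x'}{b'-b+g}\ge-\varepsilon-G_{b'}(x')$.
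\end{enumerate}
\end{lemma}
\begin{proof}
(i): Take $\tau\in T((x+x')/2)$. Then $2G_b(x)\ge\ip{\tau+b}{x-x'}$ and $2G_{b'}(x')\ge\ip{\tau+b'}{x'-x}$. Add the two inequalities.

(ii): We have $\sum_i\lambda_i\ip{\tau_i+b'}{x'-y_i}\le G_{b'}(x')$. Adding \eqref{cert} with $y=x'$ cancels the $\tau_i$ and leaves $\ip{b-g-b'}{z-x'}\le\varepsilon+G_{b'}(x')$.
\end{proof}

\subsection{The Midpoint Inequality}

To obtain monotone rather than antimonotone relations, we use the variable $\beta=-b$.

\begin{definition}[record]
A \emph{record} is a tuple $(x,\beta,z,g,\zeta)$ with $x,z\in C$, $\beta,g\in\RR^n$ and $\zeta\in[0,+\infty)$, such that $G_{-\beta}(x)\le\zeta$ and
\begin{equation}\label{rec}
\ip{z-x'}{\beta+g-\beta'}\ge-2\zeta-2G_{-\beta'}(x')\qquad\forall\,x'\in C,\ \beta'\in\RR^n.
\end{equation}
Its \emph{midpoint} is $(p,q):=\big(\frac12(x+z),\ \beta+\frac12g\big)$.
\end{definition}

Suppose $G_b(x)\le\zeta$. By Lemma~\ref{l:basic}, $(x,-b,x,0,\zeta)$ is a record. So is $(x,-b,z,g,\zeta)$ whenever $z$ is the mean of a $(g,\varepsilon)$-certificate for $b$ with $\varepsilon\le\zeta$.

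\begin{lemma}\label{l:mid}
Let $(x,\beta,z,g,\zeta)$ and $(x',\beta',z',g',\zeta')$ be records with midpoints $(p,q)$ and $(p',q')$. Set $k:=z-x$ and $k':=z'-x'$. Then
\[
\ip{p-p'}{q-q'}\ge-2(\zeta+\zeta')-\tfrac14\ip{k+k'}{g+g'}.
\]
\end{lemma}
\begin{proof}
Let $A:=2\ip{x-x'}{\beta-\beta'}+\ip{x-x'}{g-g'}+\ip{k-k'}{\beta-\beta'}$. Expanding the products gives
\begin{align*}
2\ip{p-p'}{q-q'}&=A+\tfrac12\ip{k-k'}{g-g'},\\
\ip{z-x'}{\beta+g-\beta'}+\ip{z'-x}{\beta'+g'-\beta}&=A+\ip kg+\ip{k'}{g'}.
\end{align*}
The second line minus the first equals $\frac12\ip{k+k'}{g+g'}$. By \eqref{rec}, each term on the left of the second line is at least $-2\zeta-2\zeta'$.
\end{proof}

The proof never compares $z$ with $z'$, which is why monotonicity of $T$ is not needed.

\section{Generic Equivalence}\label{s:gen}

We first show that dual solvability is generically sufficient for collapse. This part needs no continuity.

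\begin{proposition}\label{p:suff}
There is a thin set $X_1$ such that, if $b\notin X_1$ and $x\in\Sd(b)$, then $\Sd(b)\cup\Av(b)=\{x\}$.
\end{proposition}
\begin{proof}
Define
\[
\mathcal M(\beta):=\big\{\tfrac12(x+z):\ x\in\Sd(-\beta),\ z\in\Sd(-\beta)\cup\Av(-\beta)\big\}.
\]
For such $x$ and $z$, the tuple $(x,\beta,z,0,0)$ is a record. This follows from Lemma~\ref{l:basic}(i) if $z\in\Sd(-\beta)$, and by passing to the limit in Lemma~\ref{l:basic}(ii) if $z\in\Av(-\beta)$. Hence $\mathcal M$ is monotone by Lemma~\ref{l:mid}.

Let $X_1$ be the set of $b$ for which $\mathcal M(-b)$ has more than one point. It is thin by Fact~\ref{f:zaj}. Since $\mathcal M(-b)$ contains both $x$ and $\frac12(x+z)$, we get $z=x$ when $b\notin X_1$.
\end{proof}

The converse rests on the duality between Minty solutions and strict expected solutions \cite[Proposition~3.7]{AFSZ}. We include the short argument.

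\begin{proposition}\label{p:nec}
If $T$ is bounded and $\Sd(b)=\varnothing$, then $\Av(b)\supseteq(1-s)z+sC$ for some $z\in C$ and $s\in(0,1)$.
\end{proposition}
\begin{proof}
By compactness, finitely many of the inequalities in \eqref{dual} are already inconsistent on $C$. So there are finitely many $y_i\in C$ and $\tau_i\in T(y_i)$ with
\[
a:=\min_{y\in C}\max_i\ip{\tau_i+b}{y-y_i}>0.
\]
The minimax theorem gives weights $\lambda_i$ with $\sum_i\lambda_i\ip{\tau_i+b}{y_i-y}\le-a$ for all $y\in C$. Set $z:=\sum_i\lambda_iy_i$. Let $M>0$ bound $T_b$, and set $s:=a/(a+MD)$.

Multiply the weights by $1-s$ and add an arbitrary point $x\in C$ with weight $s$. Since $-(1-s)a+sMD=0$, the result is a $(0,0)$-certificate. Its mean is $(1-s)z+sx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
Let $V:=\operatorname{span}(C-C)\ne\{0\}$ and let $Q$ be a countable dense subset of the relative interior of $C$. The set $X_2:=\bigcup_{y\in Q}(V^\perp-T(y))$ is thin. Fix $b\notin X_1\cup X_2$.

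Suppose $x\in\Sd(b)$. By \ref{a1} and the Hartman--Stampacchia theorem \cite{HS}, $S_*(b)\ne\varnothing$. Since $S_*(b)\subseteq\Av(b)$, Proposition~\ref{p:suff} gives $S_*(b)=\Sd(b)=\Av(b)=\{x\}$. Thus (ii)--(iv) hold.

Suppose $\Sd(b)=\varnothing$. Then (ii) fails. By Proposition~\ref{p:nec}, $\Av(b)$ contains a translate of $sC$. So (iv) fails, and $\Av(b)$ contains some $y\in Q$. If $y$ solved \eqref{prob}, then $T(y)+b\in V^\perp$, contrary to $b\notin X_2$. So (iii) fails as well.
\end{proof}

\section{An Error Bound for Gaussian Shifts}\label{s:main}

For inexact records the midpoints are only approximately monotone, and their errors may occur at many different scales. We remove all the errors at once, and then estimate the resulting firmly nonexpansive map.

\subsection{Simultaneous Correction}

The next lemma is a simultaneous form of the Br{\o}ndsted--Rockafellar property of enlargements \cite{BS}. The device of adding coordinates before extending a map is familiar from Lipschitz extension theory; see, e.g., \cite{MMMR}.

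\begin{lemma}\label{l:corr}
Let $K\subset\RR^n$ be closed and convex. Let $(a_i,q_i,\eta_i)_{i\in I}$ be a nonempty family in $K\times\RR^n\times[0,+\infty)$ with
\[
\ip{a_i-a_j}{q_i-q_j}\ge-\eta_i^2-\eta_j^2\qquad\forall\,i,j\in I.
\]
Then there is a firmly nonexpansive $R:\RR^n\to K$ with $\|R(a_i+q_i)-a_i\|\le\eta_i$ for all $i\in I$.
\end{lemma}
\begin{proof}
Let $(e_i)$ be the canonical basis of $\ell^2(I)$. In $H:=\RR^n\times\ell^2(I)$, set $A_i:=(a_i,\eta_ie_i)$ and $B_i:=(q_i,\eta_ie_i)$. The hypothesis gives $\ip{A_i-A_j}{B_i-B_j}\ge0$ for all $i,j$. Therefore $A_i+B_i\mapsto A_i$ is well-defined and firmly nonexpansive. By Fact~\ref{f:ext}, it has a firmly nonexpansive extension $F:H\to K\times\ell^2(I)$.

Let $R(y)$ be the first component of $F(y,0)$. Then
\[
\ip{R(y)-R(y')}{y-y'}\ge\|F(y,0)-F(y',0)\|^2\ge\|R(y)-R(y')\|^2.
\]
Finally, write $F(a_i+q_i,0)-A_i=(u,v)$, so that $u=R(a_i+q_i)-a_i$. Firm nonexpansiveness at $(a_i+q_i,0)$ and $A_i+B_i$ gives $\|u\|^2+\|v\|^2\le2\eta_i\|v\|$. Hence $\|u\|\le\eta_i$.
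\end{proof}

\subsection{A Gaussian Estimate}

The width enters through Gaussian integration by parts, as it does in the analysis of Gaussian smoothing in \cite{ALST}.

\begin{lemma}\label{l:gauss}
Let $K\subset\RR^n$ be compact and convex with $0\in K$, and let $R:\RR^n\to K$ be firmly nonexpansive. There is a Borel set $\Omega$ with $\mu(\Omega)\le2\cdot10^5\,w(K)$ such that every $\beta\notin\Omega$ admits a point $\bar y$ with
\begin{equation}\label{calm}
\|y-\bar y\|\le2\|y-R(y)-\beta\|\qquad\forall\,y\in\RR^n.
\end{equation}
\end{lemma}
\begin{proof}
Write $w:=w(K)$. We may assume $w\le1/20$, since otherwise $\Omega=\RR^n$ works. A segment of length $l$ has width $l/\sqrt{2\pi}$, so $\operatorname{diam}K\le\sqrt{2\pi}\,w<1/4$. Set $\Phi:=\operatorname{Id}-R$ and
\[
E:=\big\{y:\ \|R(y')-R(y)\|>\tfrac12\|y'-y\|\text{ for some }y'\big\},\qquad\Omega:=\Phi(E).
\]
The set $E$ is open, so $\Omega$ is $\sigma$-compact. For every $\beta$, Brouwer's theorem gives $\bar y$ with $\bar y=\beta+R(\bar y)$. If $\beta\notin\Omega$, then $\bar y\notin E$, and \eqref{calm} follows from the triangle inequality. It remains to bound $\mu(\Omega)$.

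\smallskip\noindent{\bf Step 1:} (Two auxiliary functions).
Let $h(y):=\max_{a,a'\in K}\ip{a-a'}y$, so that $\int h\,d\mu=2w$. Since $R$ is monotone and nonexpansive, its divergence has a Borel version $f$ with $0\le f\le n$. Integration by parts gives
\begin{equation}\label{ibp}
\EE\ip{R(y+sZ)}Z=s\,\EE f(y+sZ)\qquad(y\in\RR^n,\ s>0).
\end{equation}
In particular, $\int f\,d\mu=\EE\ip{R(Z)}Z\le w$.

\smallskip\noindent{\bf Step 2:} (If $f^*(y)\le10^{-4}$ and $h(y)\le10^{-4}$, then $y\notin E$).
Fix $y'\ne y$, and set $d:=\|y'-y\|$ and $W:=R(y')-R(y)$. If $d>1/2$, then $\|W\|<1/4<d/2$. So assume $d\le1/2$.

Choose $u\in[d^2,2d^2]$ with $U_uf(y)\le2f^*(y)$, and set $s:=\sqrt{1-e^{-2u}}$. Since $u\le1/2$, we have $u\le s^2\le2u$, and hence $d\le s\le2d$. Define
\[
Y:=e^{-u}y+sZ,\qquad J:=R(Y)-R(y),\qquad \Psi:=\ip J{Y-y},\qquad\kappa:=U_uf(y)+h(y).
\]
Then $\Psi\ge\|J\|^2$ and $\kappa\le3\cdot10^{-4}$. Also $Y-y=sZ-(1-e^{-u})y$ with $0\le1-e^{-u}\le s^2$. By \eqref{ibp},
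\begin{equation}\label{Psi}
\EE\Psi\le s^2U_uf(y)+s^2h(y)=s^2\kappa.
\end{equation}
Monotonicity of $R$ at $Y$ and $y'$ reads
\[
\ip W{Y-y}-\ip W{y'-y}\le\Psi-\ip J{y'-y}.
\]
The left side is at least $s(\ip WZ-\|W\|)-s^2h(y)$. The right side is at most $\Psi+s\sqrt\Psi$. Therefore
\[
s\,(\ip WZ-\|W\|)_+\le s^2\kappa+\Psi+s\sqrt\Psi.
\]
A standard normal variable $Z_1$ satisfies $\EE(Z_1-1)_+=0.0833\ldots>1/13$. Taking expectations and using \eqref{Psi}, we obtain
\[
\|W\|\le13s(2\kappa+\sqrt\kappa)\le26d(2\kappa+\sqrt\kappa)<d/2.
\]
This proves the claim of Step~2. Fact~\ref{f:max} and Markov's inequality now give $\mu(E)\le4\cdot10^4\,w$.

\smallskip\noindent{\bf Step 3:} (Passing from $E$ to $\Omega$).
Suppose $\beta=\Phi(y)$ and $h(\beta)\le1$. Since $0\in K$,
\[
\|y\|^2=\|\beta+R(y)\|^2\le\|\beta\|^2+2+\tfrac1{16},
\]
so $\varphi(\beta)\le3\varphi(y)$. The map $\Phi$ is nonexpansive, so its Jacobian has absolute value at most one. By the area formula,
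\[
\mu(\Omega\cap\{h\le1\})\le\int_{E\cap\{h\circ\Phi\le1\}}\varphi(\Phi(y))\,dy\le3\mu(E).
\]
Since $\mu\{h>1\}\le2w$, we conclude that $\mu(\Omega)\le2w+12\cdot10^4\,w\le2\cdot10^5\,w$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Let $b_0$ be the mean of $b$. Replacing $T$, $b$ and $t$ by $(T+b_0)/\sigma$, $(b-b_0)/\sigma$ and $\sigma t$, we may assume that $b$ has law $\mu$. Then so does $\beta=-b$. After a translation, we may also assume $0\in C$.

Let $\mathcal B$ be the set of $\beta$ such that $-\beta$ is not $t$-regular, and assume it is nonempty. For each $\beta\in\mathcal B$, choose $x\in C$ and a $(g,\varepsilon)$-certificate for $-\beta$ with mean $z$ that violate \eqref{reg}. With $r:=\|z-x\|>0$, this means
\[
\|g\|<r/t\qquad\text{and}\qquad\varepsilon+G_{-\beta}(x)<r^2/t.
\]
We attach to $\beta$ the two records
\[
(x,\beta,x,0,r^2/t)\qquad\text{and}\qquad(x,\beta,z,g,r^2/t).
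\]
Index all these records by $I:=\mathcal B\times\{0,1\}$. For $i\in I$, let $(p_i,q_i)$ be the midpoint and let $r_i$ be the number $r$ chosen for the corresponding $\beta$. Lemma~\ref{l:mid} yields
\[
\ip{p_i-p_j}{q_i-q_j}\ge-\frac{2(r_i^2+r_j^2)}t-\frac{(r_i+r_j)^2}{4t}\ge-\frac5{2t}(r_i^2+r_j^2).
\]
Set $\Lambda:=250/t$. Then Lemma~\ref{l:corr} applies with $K:=\Lambda C$, $a_i:=\Lambda p_i$ and $\eta_i:=25r_i/t$. It gives a firmly nonexpansive $R:\RR^n\to K$ such that the points $y_i:=\Lambda p_i+q_i$ satisfy
\begin{equation}\label{near}
\|y_i-R(y_i)-q_i\|\le25r_i/t.
\end{equation}
Let $\Omega$ be the set that Lemma~\ref{l:gauss} assigns to $R$. We claim that $\mathcal B\subseteq\Omega$.

Suppose $\beta\in\mathcal B\setminus\Omega$. Its two records give the points $y=\Lambda x+\beta$ and $y'=y+\frac12(\Lambda(z-x)+g)$. By \eqref{near},
\[
\|y-R(y)-\beta\|\le25r/t,\qquad\|y'-R(y')-\beta\|\le25.5\,r/t.
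\]
Hence \eqref{calm} gives $\|y'-y\|\le101\,r/t$. On the other hand,
\[
\|y'-y\|\ge\tfrac12(\Lambda r-\|g\|)\ge124.5\,r/t.
\]
This contradiction proves the claim. Finally, $\mu(\Omega)\le2\cdot10^5\,\Lambda\,w(C)=5\cdot10^7\,w(C)/t$. \qed

\section{Conditional Algorithms with Averaging}\label{s:alg}

In this section $T$ is bounded, $b$ is a fixed $t$-regular shift, $m:=m(b)$, and $x^\circ$ is any minimizer of $G_b$ on $C$. Thus $x^\circ\in\Sd(b)$ when the dual problem is solvable. By Theorem~\ref{t:main}, the choice $t=c_0w(C)/(\sigma p)$ is valid for a Gaussian shift with probability at least $1-p$.

Both algorithms run in cycles and restart from an average, as is done for linear programs in \cite{AHLL}. The following lemma covers one cycle of either. The certificate in its proof is the usual ergodic one \cite{MS}.

\begin{lemma}\label{l:cycle}
For $0\le k<N$, let $y^k\in C$, $\tau^k\in T(y^k)$ and $\gamma_k>0$, and suppose $S:=\sum_k\gamma_k\ge5t$. Suppose also that $x^0,x^N\in\RR^n$ and $\Delta\ge0$ satisfy
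\begin{equation}\label{tele}
2\sum_k\gamma_k\ip{\tau^k+b}{y^k-y}\le\|x^0-y\|^2-\|x^N-y\|^2+\Delta\qquad\forall\,y\in C.
\end{equation}
Then $z:=S^{-1}\sum_k\gamma_ky^k$ satisfies
\[
\|z-x^\circ\|\le\tfrac12\|x^0-x^\circ\|+\tfrac32\nu,\qquad\text{where }\ \nu:=\sqrt{t\big(m+\tfrac{\Delta}{2S}\big)}.
\]
\end{lemma}
\begin{proof}
We have
\[
\|x^0-y\|^2-\|x^N-y\|^2=\|x^0-z\|^2-\|x^N-z\|^2+2\ip{x^0-x^N}{z-y}.
\]
So the weights $\gamma_k/S$ define a $(g,\varepsilon)$-certificate with
\[
g=\frac{x^0-x^N}S,\qquad\varepsilon=\frac{\|x^0-z\|^2+\Delta}{2S}.
\]
Set $\rho:=\|x^0-x^\circ\|$ and $\rho':=\|z-x^\circ\|$. At $y=x^\circ$, the left side of \eqref{tele} is at least $-2Sm$. Hence $\|x^N-x^\circ\|^2\le\rho^2+2S\nu^2/t$. Using $S\ge5t$, we get
\[
t\|g\|\le\frac tS\Big(2\rho+\nu\sqrt{2S/t}\Big)\le\tfrac25\rho+\nu,
\qquad
\sqrt{t(\varepsilon+m)}\le\tfrac13(\rho+\rho')+\nu.
\]
By \eqref{reg}, one of these two quantities is at least $\rho'$. In either case $\rho'\le\frac12\rho+\frac32\nu$.
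\end{proof}

\subsection{Convergence Analysis for Lipschitz Operators}

The projection step below has the form of Variant~B.1 in \cite{BDP}. Unlike \cite{BDP}, we leave normal vectors out of the linesearch test and use the normal supplied by the first projection. With this choice, the inner iteration is a projection and contraction step in the sense of \cite{ST,He}.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm E.} Given $t>0$.

\smallskip
{\bf Step 0 (Initialization):} Take $x^0\in C$. Set $\alpha\leftarrow t$ and $k\leftarrow0$.

\smallskip
{\bf Step 1 (Linesearch):} Halve $\alpha$ as often as needed for $y^k:=P_C(x^k-\alpha T_b(x^k))$ to satisfy
\[
\alpha\|T(y^k)-T(x^k)\|\le\tfrac12\|y^k-x^k\|.
\]
If $y^k=x^k$, then stop.

\smallskip
{\bf Step 2 (Projection):} Set $v^k:=(x^k-y^k)/\alpha-T_b(x^k)\in\NC(y^k)$ and
\[
d^k:=T_b(y^k)+v^k,\qquad\gamma_k:=\frac{\ip{d^k}{x^k-y^k}}{\|d^k\|^2},\qquad x^{k+1}:=P_C(x^k-\gamma_kd^k).
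\]

{\bf Step 3 (Restart):} If $\sum_{i\le k}\gamma_i<5t$, set $k\leftarrow k+1$. Otherwise the cycle ends: output $\sum_{i\le k}\gamma_iy^i/\sum_{i\le k}\gamma_i$, take this point as the new $x^0$, and set $k\leftarrow0$. Go to {\bf Step 1}.
\end{minipage}}\end{center}

\begin{theorem}\label{t:E}
Let $T$ be single-valued and $L$-Lipschitz, and let $b$ be $t$-regular. The following hold for Algorithm~E:
\begin{enumerate}
\item If it stops, then it stops at a point of $S_*(b)$.
\item Each cycle has at most $\lceil10\max\{1,4Lt\}\rceil$ iterations, and $\alpha$ is halved at most $\log_2\max\{1,4Lt\}$ times in total.
\item The output $\xi^j$ of the $j$-th cycle satisfies
\[
\|\xi^j-x_*\|\le2^{-j}D+4\sqrt{t\,m(b)}\qquad\forall\,x_*\in S_*(b).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i): The equality $y^k=x^k$ means that $-T_b(x^k)\in\NC(x^k)$.

(ii): The test holds once $\alpha L\le1/2$, so $\alpha\ge t/\max\{1,4Lt\}$ throughout. If $y^k\ne x^k$, the test gives
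\[
\|\alpha d^k-(x^k-y^k)\|<\|x^k-y^k\|.
\]
Thus $d^k\ne0$, and squaring yields $\gamma_k>\alpha/2$. Both counts follow.

(iii): Let $y\in C$. By the definition of $\gamma_k$ and the inequality $\ip{v^k}{y^k-y}\ge0$,
\begin{align*}
\|x^{k+1}-y\|^2&\le\|x^k-y\|^2-2\gamma_k\ip{d^k}{y^k-y}-\gamma_k^2\|d^k\|^2\\
&\le\|x^k-y\|^2-2\gamma_k\ip{T_b(y^k)}{y^k-y}.
\end{align*}
Summing over a cycle gives \eqref{tele} with $\Delta=0$. Iterating Lemma~\ref{l:cycle}, we obtain $\|\xi^j-x^\circ\|\le2^{-j}D+3\sqrt{tm}$. Finally, $\|x^\circ-x_*\|\le\sqrt{tm}$ by \eqref{growth}.
\end{proof}

The normal vector is what bounds the length of a cycle. With $v^k=0$, the weight would be at most $\|x^k-y^k\|/\|T_b(y^k)\|$. This tends to zero as $x^k$ approaches a solution at which $T_b$ does not vanish.

\subsection{Convergence Analysis for Point-to-Set Operators}

Now suppose only that $\|\tau+b\|\le M$ for all $x\in C$ and $\tau\in T(x)$. The inner iteration of the next algorithm is the conditional subgradient step of \cite{LPS}. The choice $u^k=0$ is always allowed.

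\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm S.} Given $t>0$.

\smallskip
{\bf Step 0 (Initialization):} Take $\xi^0\in C$ and set $j\leftarrow1$.

\smallskip
{\bf Step 1 (Cycle):} Set $x^0:=\xi^{j-1}$ and $\gamma:=5t\,2^{-j}$. For $0\le k<2^j$, take $\tau^k\in T(x^k)$ and $u^k\in\NC(x^k)$ with $\|\tau^k+b+u^k\|\le M$, and set
\[
x^{k+1}:=P_C\big(x^k-\gamma(\tau^k+b+u^k)\big).
\]

{\bf Step 2 (Restart):} Set $\xi^j:=2^{-j}\sum_{k<2^j}x^k$ and $j\leftarrow j+1$. Go to {\bf Step 1}.
\end{minipage}}\end{center}

\begin{theorem}\label{t:S}
Let $T_b$ be bounded by $M$ and let $b$ be $t$-regular. Let $N$ be the number of evaluations in the first $j\ge1$ cycles of Algorithm~S. Then every minimizer $x^\circ$ of $G_b$ satisfies
\[
\|\xi^j-x^\circ\|\le\frac{2D}N+\frac{13\,tM}{\sqrt N}+3\sqrt{t\,m(b)}.
\]
In particular, if the dual problem is solvable, then its solution is unique and $(\xi^j)$ converges to it.
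\end{theorem}
\begin{proof}
For $y\in C$ we have $\ip{u^k}{x^k-y}\ge0$. Therefore
\[
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\gamma\ip{\tau^k+b}{x^k-y}+\gamma^2M^2.
\]
So the $j$-th cycle satisfies \eqref{tele} with $y^k=x^k$, $S=5t$ and $\Delta/(2S)=\frac52tM^22^{-j}$. By Lemma~\ref{l:cycle},
\[
\|\xi^j-x^\circ\|\le\tfrac12\|\xi^{j-1}-x^\circ\|+\tfrac32\sqrt{tm}+2.4\,tM\,2^{-j/2}.
\]
Since $2.4\sum_{i\ge0}2^{-i/2}<9$, iteration gives
\[
\|\xi^j-x^\circ\|\le2^{-j}D+3\sqrt{tm}+9\,tM\,2^{-j/2}.
\]
It remains to note that $N<2^{j+1}$.
\end{proof}

Cutting plane methods make the dependence on $t$ polylogarithmic.

\begin{fact}{\rm(See \cite{NOR})}\label{f:nor}
Let $C$ be given by a separation oracle, contain a ball of radius $r_1>0$, and lie in a known ball of radius $r_2$. For every vector field on $C$ bounded by $M$, the ellipsoid method with certificates computes a $(0,\varepsilon)$-certificate. Its number of oracle calls and arithmetic operations is polynomial in $n$, $\log(2+r_2/r_1)$ and $\log(2+Mr_2/\varepsilon)$.
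\end{fact}

\begin{corollary}\label{c:ell}
Let $C$ be as in Fact~\ref{f:nor}, let $T_b$ be bounded by $M$, and let $b$ be $t$-regular. Then a point within $\varepsilon+\sqrt{t\,m(b)}$ of every minimizer of $G_b$ can be computed at a cost polynomial in $n$, $\log(2+r_2/r_1)$ and $\log(2+tMr_2/\varepsilon^2)$.
\end{corollary}
\begin{proof}
Apply Fact~\ref{f:nor} to a selection of $T_b$, with accuracy $\varepsilon^2/t$. Then apply \eqref{reg} to the mean of the certificate.
\end{proof}

For Gaussian shifts this cost is polynomial in $\log(1/\sigma)$ and $\log(1/p)$. Both the noise and the failure probability may therefore be exponentially small.

\section{Examples}\label{s:ex}

The first example shows how irregular the set of dual solvable shifts can be.

\begin{example}
Let $C=[0,1]$ and let $F\subset[0,1]$ be a closed nowhere dense set containing $0$ and $1$. Set $T(x):=x$ on $F$. On each component $(a,a+l)$ of $C\setminus F$, extend $T$ continuously with slopes $3,-3,3$ on the three thirds. Then $T$ is $3$-Lipschitz, maps $[a,a+l]$ onto itself, and is not monotone. Let $b=-\beta$ with $\beta\in[0,1]$.

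\smallskip\noindent{\bf Part 1:} (Dual solvability).
If $\beta\in F$, then $T\le\beta$ on $[0,\beta]$ and $T\ge\beta$ on $[\beta,1]$. So $\beta\in\Sd(b)$. If $\beta\in(a,a+l)$, then testing \eqref{dual} at $a+l/3$ and $a+2l/3$ forces both $x_*\le a+l/3$ and $x_*\ge a+2l/3$. Hence the dual problem is solvable exactly for $\beta\in F$. This set has empty interior, but its measure can be arbitrarily close to one.

\smallskip\noindent{\bf Part 2:} (Exceptional shifts).
For $\beta=a$, the point $a+2l/3$ solves \eqref{prob} but not \eqref{dual}. So (i) holds and (ii) fails in Theorem~\ref{t:gen} at the left endpoint of every component. Infinitely many hypersurfaces may therefore be needed.

\smallskip\noindent{\bf Part 3:} (The square root).
For $\beta=a+s$ with $0<s<l$, both $a+s/3$ and $a+s/3+2l/3$ solve \eqref{prob}. Moreover $G_b\le l^2$ on $[a,a+l]$, because points outside this interval contribute nonpositive terms to the supremum. Take for $F$ a uniform grid of mesh $l$. Then for almost every $\beta\in[0,1]$ there are two solutions at distance $2l/3$, both with dual gap at most $l^2$. Letting $l\to0$ shows that the exponent $1/2$ of $G_b(x)$ in Theorem~\ref{t:main} cannot be increased.
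\end{example}

The second example shows that the probability estimate has the right order.

\begin{example}
Let $C=[-1,1]^n$ and $T=0$, and let $b$ be centered Gaussian with covariance $\sigma^2I$. The point $x=-\operatorname{sign}(b)$ has $G_b(x)=0$. Changing the sign of its $i$-th coordinate gives a point at distance $2$ from $x$, and this point forms a $(b_ie_i,0)$-certificate. So $b$ is not $t$-regular if $\min_i|b_i|<2/t$. By independence, this event has probability at least $c\min\{1,n/(\sigma t)\}$ for an absolute constant $c>0$. Since $w(C)=n\sqrt{2/\pi}$, Theorem~\ref{t:main} is sharp on cubes up to the value of $c_0$.
\end{example}

\section{Conclusion}\label{s:con}

For continuous operators on compact convex sets and all shifts outside a thin set, dual solvability, condition \ref{a2} and equilibrium collapse are the same property. For most Gaussian shifts, averages of iterates obey the estimates of a strongly monotone problem, up to an error governed by the least dual gap. When the shifted dual problem is solvable, this yields linear convergence for Lipschitz operators and a convergent explicit method for bounded point-to-set operators.

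Two questions remain. The first is the best value of $c_0$, which is presumably far smaller than ours. The second is whether the linear dependence on $Lw(C)/\sigma$ in the resulting iteration bound is optimal among all first-order methods. Our examples show that the error bound is sharp, but they give no lower bound for algorithms.

\end{document}
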